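\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Qn}{Q_*^{(n)}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\op}{o_{\prob}}
\newcommand{\Op}{O_{\prob}}
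\newcommand{\ep}{\epsilon}
\allowdisplaybreaks

\title{Memorization and Model Size:\\ A Sharp Threshold for the Bias Potential Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution-learning model with unlimited capacity can reproduce its training samples. We determine how many parameters this takes for the bias potential model with $m$ Gaussian random features, trained for infinite time on $n=\mathsf{poly}(d)$ samples from the sphere in $\R^d$.
Memorization begins at $m=\alpha_c\,nd$, where $\sqrt{\alpha_c}$ is the critical inverse temperature of a spherical spin glass determined by the kernel.
Below this size, generated points are asymptotically orthogonal to every training sample. Above it, a positive fraction of them are noisy copies.
A suitably chosen $m\ll n$ gives generalization at the Monte-Carlo rate without early stopping.
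\end{abstract}

\section{Introduction}

Generative models are trained on finite data sets and are expected to produce new data. Large models sometimes return their training samples instead \cite{carlini}. In experiments, this stops once the data set exceeds a size that depends on the model \cite{kadkhodaie,bonnaire}.

Yang and E \cite{yangE} studied this tension in the bias potential model, a Gibbs distribution whose potential is a random feature function. With infinitely many features, they proved that early stopping gives a dimension-independent generalization error, whereas unlimited training can converge only to the empirical distribution. They suggested that any model with enough expressive power will memorize. This leaves a basic question.
\begin{enumerate}
\item[0.] The size needed for memorization:

A model with $m$ parameters is trained to convergence on $n$ samples in dimension $d$. For which $m$ does it generate copies of the samples?

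In supervised learning the corresponding thresholds are classical. A linear model interpolates real labels at $m=n$ and separates random binary labels at $m=n/2$ \cite{cover}. A distribution has no such finite list of conditions to meet. It memorizes only if the neighborhoods of the samples can compete in mass with all the rest of a high-dimensional space.
\end{enumerate}
Two further questions come with it.
\begin{enumerate}
\item Overfitting vs.\ memorization:

Classical statistics predicts an estimation error $m/2n$ in KL divergence, so accuracy should be lost at $m\approx n$. Is this also where copying starts?

\item Generalization at convergence:

Can a dimension-independent error be reached without a stopping rule or a penalty?
\end{enumerate}

This paper answers these questions for the bias potential model on the sphere, with Gaussian random features and a general inner-product kernel. Let $d^{\ell-1}\ll n\ll d^{\ell}$. Let $\xi$ be the part of the kernel of degree greater than $\ell$, normalized by $\xi(1)=1$, and set
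\begin{equation}\label{alphac}
\alpha_c=\inf_{0<q<1}\frac{-q-\log(1-q)}{\xi(q)} .
\end{equation}
The fully trained model behaves as follows.
\begin{itemize}
\item For $m\ll n$, it generalizes as soon as it can approximate the target.
\item For $m=\alpha nd$ with $0<\alpha<\alpha_c$, its KL divergence from the target is asymptotic to $m/2n$ and hence diverges. Nevertheless it does not copy.
\item For $\alpha>\alpha_c$, a positive fraction of its outputs have order-one correlation with a training sample. The fraction and the correlation tend to one as $\alpha\to\infty$.
\end{itemize}

Section \ref{sec model} defines the model. Section \ref{sec results} states the results, the main one being Theorem \ref{thm main}. Section \ref{sec examples} evaluates the threshold for common kernels. The proofs are collected in Section \ref{sec proofs}, and Section \ref{sec discussion} describes what remains open.

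Notation: $\Sp$ is the unit sphere of $\R^d$, and $\PS(\Sp)$ is the set of probability measures on $\Sp$ with the weak topology. We write $\E_\mu[f]=\int f\,d\mu$, also for signed $\mu$. Limits are taken as $d\to\infty$ unless stated otherwise. ``W.h.p.'' means with probability tending to one, and $\op,\Op$ denote orders in probability.

\subsection{Related works}
\begin{itemize}
\item Training time: The bias potential model comes from enhanced sampling \cite{valsson}. Its generalization and memorization at infinite width are studied in \cite{yangE,yang}. For diffusion models, the time scales of these two phenomena are separated in \cite{bonnaire}. The kernel analysis of \cite{latourelle} shows that overfitting and memorization are different stages of training.

\item Model size: The size threshold at infinite training time is measured for diffusion models in \cite{bonnaire}. Related theory includes learning curves for random feature denoisers \cite{george} and a comparison of training losses for Gaussian mixtures \cite{buchanan}. For energy-based models, \cite{tulinski} analyzes quadratic potentials on the sphere, with finitely many samples or finitely many dominant data directions. We know of no earlier proof of a sharp size threshold for copying by a likelihood-trained model.

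\item Maximum entropy: The link between likelihood and entropy is classical \cite{csiszar}, as is the $m/n$ estimation error of exponential families of slowly growing dimension \cite{barron}. Maximum entropy with Gaussian random observables on the hypercube is studied by the replica method in \cite{obuchi}. Sufficient conditions for recovering an atomic measure from random moments are given in \cite{garcia,poon}. A sharp threshold for likelihood in supervised learning is proved in \cite{candes}.

\item Gaussian fields: We use Gordon's inequality \cite{gordon,toh} and the Crisanti--Sommers formula \cite{cs,talagrand,chen}. The replica-symmetric bound on bands around a planted point appears in \cite{ams,hs}, and \cite{jlm} analyzes bands for tensor PCA. Lemma \ref{lem chaos} builds on Chatterjee's approach to disorder chaos \cite{chatterjee}. Splitting a kernel at a degree set by the sample size follows \cite{ghorbani}.
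\end{itemize}

\section{Bias Potential Model}\label{sec model}

We describe the model by the components used in \cite{yangE}. The assumptions of this section are in force throughout.

\subsection{Distribution representation}
Let $P$ be the uniform distribution on $\Sp$. A potential $V$ defines the distribution $Q=e^{-V}P/\E_P[e^{-V}]$. The target is any distribution
\[
Q_*=wP,\qquad |\log w|\le B,
\]
with $B$ independent of $d$. We write $V_*$ for a potential of $Q_*$.

\subsection{Training objective}
Let $\x_1,\dots,\x_n$ be i.i.d.\ samples from $Q_*$, with empirical distribution $\Qn$. We assume that
\begin{equation}\label{regime}
d^{\ell-1+\ep_0}\le n\le d^{\ell-\ep_0}
\end{equation}
for a fixed integer $\ell\ge2$ and a fixed $\ep_0>0$. This covers $n\asymp d^{\gamma}$ for every non-integer $\gamma>1$. The loss is the negative log-likelihood
\[
L^{(n)}(V)=\E_{\Qn}[V]+\log\E_P[e^{-V}].
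\]

\subsection{Function representation}
We take an inner-product kernel $k(\x\cdot\x')$, where
\[
k(u)=\sum_{j\ge0}\kappa_ju^j,\qquad \kappa_j\ge0,\qquad \sum_j j\kappa_j<\infty .
\]
The coefficients do not depend on $d$, and infinitely many are nonzero. The RKHS is denoted by $\HS$. An example is the kernel of the random feature model $V(\x)=\E[a(\vb)\sigma(\vb\cdot\x)]$, with $\vb\sim N(0,I_d)$ and $\sigma$ Lipschitz and not affine. The function $\xi$ in (\ref{alphac}) is
\[
\xi(u)=\sum_{j>\ell}\kappa_ju^j\Big/\sum_{j>\ell}\kappa_j .
\]

\subsection{Discretization}
The model of size $m$ is
\[
V_{\ab}(\x)=\sum_{j=1}^m a_j\phi_j(\x),\qquad \ab\in\R^m .
\]
Here $\phi_1,\dots,\phi_m$ are i.i.d.\ continuous centered Gaussian fields with covariance $k$, independent of the samples. Such fields are the outputs of an infinitely wide network with random weights \cite{neal}. Thus $V_\ab$ is a wide random feature model whose output weights are confined to a random subspace of dimension $m$. This differs from keeping $m$ single neurons, a case we return to in Section \ref{sec discussion}.

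\subsection{Training rule}
The parameters follow the gradient flow $\frac{d}{dt}\ab_t=-\nabla_\ab L^{(n)}(V_{\ab_t})$ from an arbitrary initialization. We write $Q_t$ for the resulting distribution, and $Q_\infty$ for any of its weak limit points as $t\to\infty$. Every statement about $Q_\infty$ holds simultaneously for all limit points. The loss is not assumed to have a minimizer.

\section{The Trained Model}\label{sec results}

\subsection{Trainability}
The features see the data only through $m$ moments. The distributions with the same moments form the set
\[
\M=\big\{\mu\in\PS(\Sp)\ \big|\ \E_\mu[\phi_j]=\E_{\Qn}[\phi_j],\ j=1,\dots,m\big\}.
\]
We need the following form of the maximum entropy principle.

\begin{proposition}[Trainability]\label{prop train}
$Q_\infty\in\M$, and $KL(Q_\infty\|P)\le KL(\mu\|P)$ for every $\mu\in\M$.
\end{proposition}

\subsection{Generalization ability}

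\begin{theorem}[Generalization without early stopping]\label{thm gen}
Suppose that $V_*\in\HS$ and $1+\|V_*\|_\HS^2\ll m\ll n$. Then
\[
\limsup_{t\to\infty}KL(Q_*\|Q_t)=\Op\Big(\frac{\|V_*\|_\HS^2}{m}+\frac mn\Big).
\]
\end{theorem}

The norm of $V_*$ may grow with $d$. If $1\le\|V_*\|_\HS\ll\sqrt n$, the choice $m\asymp\|V_*\|_\HS\sqrt n$ gives the error $\|V_*\|_\HS/\sqrt n$. For comparison, the early-stopping bound of \cite{yangE} has order $n^{-1/4}$, and their rate $n^{-1/2}$ uses a norm constraint.

\subsection{Memorization}
We measure copying by the largest correlation of a point with the training set,
\[
R(\y)=\max_{1\le i\le n}|\y\cdot\x_i| .
\]
A fresh sample from $Q_*$ has $R=O(\sqrt{\log d/d})$ w.h.p., and a training sample has $R=1$. The absolute value accommodates even $\xi$, which do not distinguish $\x_i$ from $-\x_i$.

\begin{theorem}[Memorization threshold]\label{thm main}
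Let $m/(nd)\to\alpha\in[0,\infty]$.
\begin{enumerate}
\item If $\alpha<\alpha_c$, then in probability
\[
\E_{Q_\infty}[R]\to0,\qquad \frac1d\,KL(Q_\infty\|Q_*)\to\frac\alpha2 .
\]
\item If $\alpha_c<\alpha<\infty$, there is $c=c(\alpha,k,\ell,B)>0$ such that w.h.p.
\[
Q_\infty\big\{R>(2\alpha)^{-1/(\ell-1)}\big\}\ge c .
\]
\item For every $\alpha\in(0,\infty]$,
\[
\E_{Q_\infty}[R]\ge1-\sqrt{\xi'(1)/\alpha}-\op(1).
\]
\end{enumerate}
\end{theorem}

The threshold does not depend on the target. The number $\sqrt{\alpha_c}$ is the critical inverse temperature of the spherical spin glass with mixture $\xi$ \cite{talagrand}. For $\xi(u)=u^p$, the same formula gives the statistical threshold of tensor PCA \cite{jlm}.

Here is a heuristic explanation, which the proof does not use. There are only $O(d^\ell)\ll m$ polynomials of degree at most $\ell$, and their moments are fitted at negligible cost. Remove these degrees and normalize the features to unit variance. Linear response then gives
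\[
-V(\y)\approx\frac1n\sum_{i=1}^n\sum_{j=1}^m\phi_j(\x_i)\phi_j(\y).
\]
The mean of this potential has a well of depth $m/n=\alpha d$ and profile $\xi$ at each sample. Its fluctuation is a spin glass with covariance $\alpha d\,\xi$. Copying starts when the wells can compete with the glass.

The proof has to deal with the exact optimizer, in a regime where linear response fails. It rests on two facts.
\begin{enumerate}
\item Reduction to one field: Whether $\M$ meets a given convex set is decided by a variational problem with a single spin glass Hamiltonian (Corollary \ref{cor gordon}).
\item Disorder chaos: At any temperature, averaging a Gibbs measure over a vanishing perturbation of its Hamiltonian preserves its energy and does not increase its relative entropy, to leading order. The average can be made closer to $Q_*$ in kernel distance than $\Qn$ is (Lemma \ref{lem chaos}). We can therefore superpose $n$ Gibbs measures, one near each sample, with negligible interference.
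\end{enumerate}

\section{Numerical Examples}\label{sec examples}

The table lists numerical values of (\ref{alphac}).
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Kernel & $d\ll n\ll d^2$ & $d^2\ll n\ll d^3$\\
\hline
Gaussian, $k(u)\propto e^u$ & $1.60$ & $2.06$\\
ReLU, $k(u)\propto\sqrt{1-u^2}+u(\pi-\arccos u)$ & $2.54$ & $2.54$\\
\hline
\end{tabular}
\end{center}
The two ReLU entries agree because this kernel has no cubic term.

Since $\xi(q)\le q^3$, every kernel has $\alpha_c>1.45$. So a model can have more parameters than the data set has coordinates, be trained forever, and still not copy.

\section{Proofs}\label{sec proofs}

\subsection{Preliminaries}

Put $p=\ell+1\ge3$. Constants $C,c$ may depend on $k,\ell,B$ and on parameters declared fixed, but not on $d$. For $f:[-1,1]\to\R$, let $\E f$ and $\|f\|_r$ be the mean and the $L^r$ norm of $f(\y\cdot\y')$ under $P\otimes P$.

Let $G_j$ be the Gegenbauer polynomials of $\Sp$, with $G_j(1)=1$. The spherical harmonics of degree $j$ form a space of dimension $D_j$, whose projection kernel is $D_jG_j$. The sequence $D_j$ is increasing, $D_1=d$, and $D_j\asymp d^j$ for fixed $j$. Laplace's formula reads $G_j(u)=\E(u+\mathrm{i}\sqrt{1-u^2}\,Z)^j$, where $Z$ is a coordinate of a uniform unit vector in $\R^{d-1}$. The base has modulus at most $\min(1,|u|+|Z|)$. Hence $G_j(u)\to u^j$ uniformly in $u$, and
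\begin{equation}\label{gegen}
|G_j(u)|\le C_i(|u|+d^{-1/2})^i,\qquad \|G_j\|_r\le(C_ir/d)^{i/2}\qquad(j\ge i\ge1,\ r\ge1).
\end{equation}

Each $u^j$ is a convex combination of $G_0,\dots,G_j$ in which the weight of $G_j$ tends to one. Thus $k=\sum_jc_jG_j$ with $c_j\ge0$ and $\sum_j|c_j-\kappa_j|\to0$. The set $\M$ is unchanged if the features are rescaled or shifted by constants. When studying $\M$ we may therefore assume
\[
\sum_{j>\ell}\kappa_j=1,\qquad c_0=1/d .
\]
Write $k_{>J}=\sum_{j>J}c_jG_j$ and $k_>=k_{>\ell}$. Then $k_>\to\xi$ uniformly.

For a signed measure $\mu$, let $K\mu=\int k(\y\cdot{}\cdot{})\,d\mu(\y)\in\HS$ and $\|\mu\|_k=\|K\mu\|_\HS$. Define $K_>$ in the same way from $k_>$. We write
\[
\mu\simeq\mu'\quad\text{if}\quad\|\mu-\mu'\|_k=\op(n^{-1/2}).
\]
Since $c_0=1/d$, the total masses of $\mu$ and $\mu'$ then differ by $\op(\sqrt{d/n})=\op(1)$.

The operator on $L^2(P)$ with kernel $f(\y\cdot\y')$ has eigenvalue $\E f$ on constants. On the other harmonics its eigenvalues have multiplicity at least $d$. So for every $v\in L^2(P)$,
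\begin{equation}\label{zonal}
\Big|\iint v(\y)v(\y')f(\y\cdot\y')\,dP\,dP\Big|\le\E_P[v^2]\,\max\big(|\E f|,\ d^{-1/2}\|f\|_2\big).
\end{equation}

Finally, let $H$ be a centered Gaussian field with covariance $k_>/d$, independent of the samples. Since $|G_j'|\le G_j'(1)$,
\[
d\,\E(H(\y)-H(\y'))^2\le k_>'(1)|\y-\y'|^2,\qquad k_>'(1)=k'(1)-\sum_{j\le\ell}c_jG_j'(1)\to\xi'(1).
\]
The Sudakov--Fernique inequality and Gaussian concentration give
\begin{equation}\label{maxH}
\max|H|\le\sqrt{\xi'(1)}+\op(1),\qquad \E\max H^2\le C .
\end{equation}
Likewise, the part of $H$ of degree greater than $J$ is at most $(\sum_{j>J}j\kappa_j)^{1/2}+\op(1)$ in absolute value. The remaining part is w.h.p.\ $CJ$-Lipschitz, by Bernstein's inequality on great circles. Hence $H$ is \emph{equicontinuous}: for every $\ep>0$ there is $\delta>0$ such that w.h.p.\ $|H(\y)-H(\y')|\le\ep$ whenever $|\y-\y'|\le\delta$.

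\subsection{Proof of Trainability}

We will repeatedly use the Gibbs variational inequality
\begin{equation}\label{gibbs}
\E_\mu[f]\le KL(\mu\|P)+\log\E_P[e^f].
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop train}]
Write $L(\ab)=L^{(n)}(V_\ab)$. This is a smooth convex function with bounded gradient, and $\nabla L(\ab_t)=(\E_{\Qn-Q_t}[\phi_j])_j$. By (\ref{gibbs}),
\begin{equation}\label{Llower}
L(\ab)\ge\E_{\Qn-\mu}[V_\ab]-KL(\mu\|P).
\end{equation}
Taking for $\mu$ a smoothing of $\Qn$ gives $L(\ab)\ge-\ep|\ab|-C_\ep$ for every $\ep>0$. By convexity, $|\nabla L(\ab_t)|$ is nonincreasing, with some limit $b$. Then $L(\ab_t)\le L(\ab_0)-b^2t$, while $|\ab_t|=O(t)$. This forces $b=0$, so $Q_\infty\in\M$.

Let $\mu\in\M$ have finite relative entropy. By (\ref{Llower}), $L\ge-KL(\mu\|P)$, so $\int_0^\infty|\nabla L(\ab_t)|^2dt<\infty$. It follows that $|\ab_t|=O(\sqrt t)$ and, by monotonicity, $|\nabla L(\ab_t)|=o(1/\sqrt t)$. As $t\to\infty$,
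\[
KL(Q_t\|P)=-L(\ab_t)+\ab_t\cdot\nabla L(\ab_t)\le KL(\mu\|P)+o(1).
\]
Lower semicontinuity completes the proof.
\end{proof}

\subsection{Reduction to One Gaussian Field}

Gordon's inequality \cite{gordon}, in the form given in \cite{toh}, is the following. Let $U\subset\R^N$ and $A\subset\R^m$ be compact. Let $\mathbf G\in\R^{m\times N}$, $\mathbf g\in\R^N$ and $\z\in\R^m$ have i.i.d.\ standard normal entries. For every $c\in\R$,
\[
\prob\Big(\min_{\vb\in U}\max_{\ab\in A}\ab^T\mathbf G\vb<c\Big)\le2\,\prob\Big(\min_{\vb\in U}\max_{\ab\in A}\big(|\vb|\,\z\cdot\ab+|\ab|\,\mathbf g\cdot\vb\big)\le c\Big).
\]
By transposition, the same holds with $\min_\ab\max_\vb$ on both sides.

Let $g=g_\le+\sqrt d\,H$, where $g_\le$ is an independent Gaussian field with covariance $k-k_>$. With $\z$ independent of everything else, define
\[
\GG(\mu)=\E_{\mu-\Qn}[g]-|\z|\,\|\mu-\Qn\|_k .
\]

\begin{lemma}\label{lem gordon}
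Let $\CC\subseteq\PS(\Sp)$ be a nonempty closed set, possibly depending on the samples. Then
\[
\prob(\CC\cap\M\ne\emptyset)\le2\,\prob\big(\max_\CC\GG\ge0\big).
\]
If $\CC$ is convex, then also $\prob(\CC\cap\M=\emptyset)\le2\,\prob(\max_\CC\GG\le0)$.
\end{lemma}

\begin{proof}
Condition on the samples. Let $A$ be the unit sphere of $\R^m$ and $U=\{K(\mu-\Qn):\mu\in\CC\}$, so that $\mathbf G\vb$ stands for $(\E_{\mu-\Qn}[\phi_j])_j$. All the processes are continuous in $\mu$. We may therefore apply Gordon's inequality on finite subsets of $\CC$, let these become dense, and let $c\downarrow0$.

If $\CC$ meets $\M$, then $\min_\vb\max_\ab\ab^T\mathbf G\vb=0$. The comparison value has the law of $-\max_\CC\GG$, which gives the first claim. If $\CC$ is convex and misses $\M$, strict separation in $\R^m$ gives $\min_\ab\max_\vb\ab^T\mathbf G\vb<0$. Now the comparison value is at least $\max_\CC\GG$.
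\end{proof}

When $m/(nd)\to\alpha\in(0,\infty)$, put $\lambda=\sqrt\alpha$ and
\[
\A(\mu)=\E_\mu[H]-\lambda\sqrt n\,\|\mu-\Qn\|_k .
\]

\begin{corollary}\label{cor gordon}
Let $\CC$ be as above and fix $\ep>0$.
\begin{enumerate}
\item[(a)] If $\max_\CC\A\le-\ep$ w.h.p., then $\CC\cap\M=\emptyset$ w.h.p.
\item[(b)] If $\CC$ is convex and $\max_\CC\A\ge\ep$ w.h.p., then $\CC\cap\M\ne\emptyset$ w.h.p.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $|\E_{\mu-\Qn}[g_\le]|\le\|g_\le\|_\HS\|\mu-\Qn\|_k$, and $\E\|g_\le\|_\HS^2\le Cd^\ell=o(nd)$ by (\ref{regime}). Also $\E_{\Qn}[H]=\op(1)$ and $|\z|/\sqrt{nd}=\lambda+\op(1)$. By (\ref{maxH}), w.h.p.\ $\sqrt n\|\mu-\Qn\|_k\le C(1+|\A(\mu)|)$ for all $\mu$. Therefore $\GG/\sqrt d=\A+\op(1)(1+|\A|)$ uniformly in $\mu$, and Lemma \ref{lem gordon} applies.
\end{proof}

\subsection{Proof of Generalization Ability}

\begin{proof}[Proof of Theorem \ref{thm gen}]
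Fix $b_0>0$ and let $b=b_0\sqrt{m/n}$, which is at most $1/4$ for large $d$. We first show that $\M$ is likely to meet the closed convex set
\[
\CC=\{\mu\in\PS(\Sp):(1-2b)Q_*\le\mu\le(1+2b)Q_*\}.
\]
Let $h$ be the part of $g$ of degree greater than $2\ell$. Its variance is bounded below, and its covariance satisfies $\|k_{>2\ell}\|_1\le C/n$ by (\ref{gegen}). Put
\[
\mu_0=\big(1+b(\sgn h-\E_{Q_*}[\sgn h])\big)Q_*\in\CC .
\]
The covariances of $\sgn h$ and of $|h|$ are at most $C|k_{>2\ell}|$ in absolute value. Hence
\[
\E\|\mu_0-Q_*\|_k^2\le C/n,\qquad \E_{\mu_0-Q_*}[h]\ge b\,(c-\op(1)).
\]
By independence, $\E_{\mu_0-Q_*}[g-h]$ and $\E_{Q_*-\Qn}[g]$ are $\Op(n^{-1/2})$, as is $\|Q_*-\Qn\|_k$. So $\GG(\mu_0)\ge b(c-\op(1))-\Op(\sqrt{m/n})$, with the last term bounded uniformly in $b_0$. By Lemma \ref{lem gordon}, $\limsup_d\prob(\CC\cap\M=\emptyset)$ tends to zero as $b_0\to\infty$.

Let $\mu\in\CC\cap\M$, and let $Q_\ab$ be the distribution of $V_\ab$. Then $L^{(n)}(V_\ab)=KL(\mu\|Q_\ab)-KL(\mu\|P)$. A convex gradient flow approaches the infimum of its objective, so $KL(\mu\|Q_t)\to\inf_\ab KL(\mu\|Q_\ab)$.

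With $\chi(u)=e^u-1-u$, we have $KL(\mu\|Q_\ab)=\E_\mu[\chi(\log\frac{dQ_\ab}{d\mu})]$, and similarly for $Q_*$. Moreover $\chi(u+v)\le C(\chi(u)+v^2)$ for $|v|\le1$, and $|\log\frac{d\mu}{dQ_*}|\le4b$. So each of $KL(\mu\|Q_\ab)$ and $KL(Q_*\|Q_\ab)$ is at most $C$ times the other plus $Cb^2$. Therefore
\[
\limsup_{t\to\infty}KL(Q_*\|Q_t)\le C\inf_\ab KL(Q_*\|Q_\ab)+Cb^2 .
\]

To bound the infimum, return to the original normalization of $k$. Let $\gamma_j\sim N(0,\|V_*\|_\HS^2)$ be the linear functional of $\phi_j$ with $\E[\gamma_j\phi_j(\y)]=V_*(\y)$. Take $a_j=\gamma_j/m$. At each point, $\Delta=V_\ab-V_*$ is an average of $m$ i.i.d.\ centered variables with sub-exponential norm at most $C\|V_*\|_\HS$. By Jensen's inequality,
\[
\E\,KL(Q_*\|Q_\ab)=\E\log\E_{Q_*}[e^{-\Delta}]\le C\|V_*\|_\HS^2/m .
\]
Markov's inequality finishes the proof.
\end{proof}

\subsection{Estimating the Landscape}

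From now on $0<\alpha<\infty$, except at the very end of the proof. The samples enter our upper bounds through the function $\Xi=nK_>(\Qn-Q_*)$. For an integer $r$, let $N_r(\y)$ be the largest norm of the projection of $\y$ onto the span of $r$ samples. This function is $1$-Lipschitz, and $R\le N_r\le1$.

\begin{lemma}\label{lem samples}
Uniformly in $\mu\in\PS(\Sp)$,
\begin{equation}\label{Aupper}
\A(\mu)\le\E_\mu[H+\lambda\Xi]-\lambda+\op(1).
\end{equation}
For every $\ep>0$ there is $r$ such that w.h.p., everywhere on $\Sp$,
\begin{equation}\label{Xiupper}
\Xi\le\min\big(\xi(N_r),\ R^{\ell-1}N_r^2\big)+\ep .
\end{equation}
\end{lemma}

\begin{proof}
Write $u_i=\y\cdot\x_i$. We claim that for each fixed $\eta\in(0,1)$, w.h.p.
\begin{equation}\label{Xiapprox}
\sup_\y\Big|\Xi(\y)-\sum_{i:|u_i|>\eta}\xi(u_i)\Big|\le C\eta,
\end{equation}
with $C$ independent of $\eta$.

Let $\tau=d^{-2/5}$. Split $k_>=f_1+f_2$, where $f_1$ is $k_>$ times the piecewise linear cutoff that equals one on $[-\tau,\tau]$ and vanishes outside $[-2\tau,2\tau]$. By (\ref{gegen}), $|f_1|\le C\tau^3$ and $\|f_1\|_2^2\le Cd^{-p}$. Also $f_1$ is $C$-Lipschitz. Apply Bernstein's inequality on a net of mesh $1/(nd)$, which has $e^{Cd\log d}$ points. W.h.p.\ the contribution of $f_1$ to $\Xi$ is uniformly at most
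\[
C\big(\sqrt{nd^{1-p}\log d}+\tau^3d\log d\big)=o(1).
\]

Next, $|f_2(u)|\le C|u|^3\mathbf 1_{|u|>\tau}$, so the centering of $f_2$ contributes at most $Cne^{-d\tau^2/2}$. Let $s=\lceil3/\tau^2\rceil$. The Gram matrix of $s$ independent uniform points has norm at most $2$, except with probability $e^{-cd}$. Since $(e^Bn)^se^{-cd}\to0$, w.h.p.\ the same holds for every set of $s$ samples. Then, for every $\y$, fewer than $s$ indices have $|u_i|>\tau$, and their $u_i^2$ sum to at most $2$. The indices with $\tau<|u_i|\le\eta$ thus contribute at most $C\eta$. At most $2/\eta^2$ indices have $|u_i|>\eta$, and for these $f_2=\xi+o(1)$. This proves (\ref{Xiapprox}), and shows that $|\Xi|\le C$.

We have $\max_{i\ne j}|\x_i\cdot\x_j|=\op(1)$ and $Q_*\{R>\eta\}\to0$. So (\ref{Xiapprox}) gives $\E_{\Qn}[\Xi]=1+\op(1)$ and $\E_{Q_*}[\Xi]=\op(1)$. Hence $\|\Xi\|_\HS^2=n\E_{\Qn-Q_*}[\Xi]=n(1+\op(1))$. By Cauchy--Schwarz,
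\[
\sqrt n\,\|\mu-\Qn\|_k\ge1-\E_\mu[\Xi]-\op(1),
\]
which is (\ref{Aupper}).

Take $r=\lceil2/\eta^2\rceil$. Near-orthogonality of the samples gives $\sum_{|u_i|>\eta}u_i^2\le N_r^2+\op(1)$. Since $\xi(u)/u^2$ is increasing on $(0,1]$, the sum in (\ref{Xiapprox}) is at most $N_r^2\,\xi(R)/R^2+\op(1)$. Finally $\xi(R)/R^2\le\min(\xi(N_r)/N_r^2,R^{\ell-1})$, which gives (\ref{Xiupper}).
\end{proof}

We turn to the field $H$. For $q\in[0,1)$ and $\beta>0$, define
\begin{equation}\label{CS}
F_q(\beta)=\inf_\zeta\ \frac12\Big[\beta^2\int_{q^2}^1\xi'(u)\zeta(u)\,du+\int_{q^2}^{\hat u}\frac{du}{\hat\zeta(u)}+\log(1-\hat u)\Big],\qquad\hat\zeta(u)=\int_u^1\zeta .
\end{equation}
Here $\zeta$ ranges over the distribution functions of probability measures on $[q^2,\hat u]$, for some $\hat u<1$. Increasing $\hat u$ does not change the bracket.

The Crisanti--Sommers formula \cite{talagrand,chen}, as stated in \cite[Theorem 1.1]{hs}, says the following. Let $\tilde\xi$ be a polynomial with nonnegative coefficients and $\tilde\xi(0)=0$. Let $X$ be a centered Gaussian field with covariance $d\,\tilde\xi(\y\cdot\y')$. Then $\frac1d\E\log\E_P[e^X]$ converges to (\ref{CS}) with $q=0$ and with $\tilde\xi$ in place of $\beta^2\xi$.

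We also use two standard facts about the free energy $\frac1d\log\int e^X$, taken with respect to any reference measure. Changing the covariance of $X$ by at most $\delta d$ changes the mean by at most $\delta$, by Gaussian interpolation. Deviations of size $\ep$ from the mean have probability at most $2e^{-c\ep^2d}$. The variational formula is also Lipschitz in $\tilde\xi$ for the supremum norm, by integration by parts. So it extends to series with summable coefficients.

\begin{lemma}\label{lem free}
Fix $\beta>0$.
\begin{enumerate}
\item[(a)] For $q\in[0,1)$ and $\x\in\Sp$, let $B_\x=\{\y\in\Sp:|\x\cdot\y-q|\le1/d\}$. Then $\frac1d\log\int_{B_\x}e^{\beta dH}dP\to F_q(\beta)$ in $L^1$.
\item[(b)] Fix $r$ and a continuous function $\psi$ on $[0,1]$. Uniformly in $\mu\in\PS(\Sp)$,
\[
\E_\mu[\beta H+\psi(N_r)]\le\frac1dKL(\mu\|P)+\sup_{0\le q<1}\big(F_q(\beta)+\psi(q)\big)+\op(1).
\]
\end{enumerate}
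\end{lemma}

\begin{proof}
Let $E$ be a subspace of fixed dimension $r$. Write $\y=\z+\sqrt{1-|\z|^2}\,\vb$, with $\z\in E$ and $\vb$ a unit vector in $E^\perp$. Under $P$, $\vb$ is uniform and independent of $\z$.

Restrict $\z$ to a cell of diameter at most $\delta$ on which $\inf|\z|=q<1$. On this set the covariance of $\sqrt dH$ equals
\[
\xi\big(q^2+(1-q^2)\,\vb\cdot\vb'\big)
\]
up to an error that vanishes as $d\to\infty$ and $\delta\to0$, uniformly in the cell. The constant term $\xi(q^2)$ does not affect the mean free energy. The set has measure at most $(1-q^2)^{d/2}e^{o(d)}$, and $P(B_\x)$ is exactly of this form. Apply the Crisanti--Sommers formula in $\vb$, add $\frac12\log(1-q^2)$, and substitute $u\mapsto q^2+(1-q^2)u$. The result is (\ref{CS}). This proves (a).

For (b), cover the unit ball of $E$ by finitely many cells. By concentration, we may take a union bound over the cells and over the at most $n^r$ subspaces spanned by samples. Letting $\delta\to0$ gives
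\[
\frac1d\log\E_P\big[e^{\beta dH+d\psi(N_r)}\big]\le\sup_q\big(F_q(\beta)+\psi(q)\big)+\op(1).
\]
Now use (\ref{gibbs}).
\end{proof}

The threshold enters through the function
\[
f_\beta(u)=\beta^2\xi(u)+u+\log(1-u),\qquad 0\le u<1 .
\]
By (\ref{alphac}), $\max f_\beta>0$ if and only if $\beta^2>\alpha_c$.

\begin{lemma}\label{lem F}
Each $F_q$ is convex and continuously differentiable on $(0,\infty)$. Moreover,
\begin{align}
F_q(\beta)&\le\tfrac12\big[\beta^2(1-\xi(q))+q+\log(1-q)\big],\label{RS}\\
F_q(\beta)&\le F_0(\beta)-\frac{\beta q^2}{2F_0'(\beta)} .\label{curv}
\end{align}
If $q$ maximizes $f_\beta$, then (\ref{RS}) is an equality and $F_q'(\beta)=\beta(1-\xi(q))$.
\end{lemma}

\begin{proof}
$F_q$ is convex in $\beta$ by Lemma \ref{lem free}(a), and concave in $\beta^2$ by (\ref{CS}). Hence it is $C^1$. Along a minimizing sequence in (\ref{CS}), every limit of $\frac12\int\xi'\zeta$ is a supergradient in the variable $\beta^2$. So, along such a sequence,
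\begin{equation}\label{envelope}
\beta\int_{q^2}^1\xi'\zeta\to F_q'(\beta).
\end{equation}

The choice $\zeta=\mathbf 1_{[q,1]}$ gives (\ref{RS}). Suppose that $q$ maximizes $f_\beta$. The functional in (\ref{CS}) is convex in $\zeta$. Its derivative at this $\zeta$ towards another distribution function $\zeta_1$ is $\frac12(\Psi(q)-\int\Psi\,d\zeta_1)$, where
\[
\Psi'(u)=\beta^2\xi'(u)-\int_{q^2}^u\hat\zeta^{-2}=
\begin{cases}\beta^2\xi'(u)-\dfrac{u-q^2}{(1-q)^2},&q^2\le u\le q,\\[1ex] f_\beta'(u),&q\le u<1.\end{cases}
\]
If $q>0$, then $\Psi'$ is convex on $[q^2,q]$, with $\Psi'(q)=0$ and $\Psi''(q)=f_\beta''(q)\le0$. So $\Psi'\ge0$ on this interval. In all cases $\Psi$ is maximal at $q$, and $\zeta$ is optimal. The derivative follows from (\ref{envelope}). In particular $F_0(\beta)=\beta^2/2$ for $\beta^2\le\alpha_c$, and $F_0'>0$ everywhere by convexity.

For (\ref{curv}), take any $\zeta$ admissible for $F_0$, with $\hat u\ge q^2$, and restrict it to $[q^2,1]$. This lowers the functional by at least $\frac12\int_0^{q^2}du/\hat\zeta\ge q^2/(2\hat\zeta(0))$. Since $\xi'$ and $\zeta$ are nondecreasing and $\int_0^1\xi'=1$, Chebyshev's integral inequality gives $\hat\zeta(0)\le\int_0^1\xi'\zeta$. Take a minimizing sequence and use (\ref{envelope}).
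\end{proof}

\subsection{Constructing Distributions with the Empirical Moments}

We now build test measures for Corollary \ref{cor gordon}(b). For a positive measure $\nu=fP$, write $|\nu|$ for its mass and $\Ent(\nu)=\E_P[f\log f]$. This functional is convex.

Fix $q$ and $\beta$. Let $\Gamma_\x^H$ be the probability measure proportional to $\mathbf 1_{B_\x}e^{\beta dH}P$. Let $\tilde H$ be an independent copy of $H$, and put
\[
\theta=1-\frac1{\log d},\qquad H_\theta=\theta H+\sqrt{1-\theta^2}\,\tilde H,\qquad \nu_\x=\E_{\tilde H}\,\Gamma_\x^{H_\theta},\qquad \bar\nu=\int\nu_\x\,dP(\x).
\]
The limiting energy and entropy are
\[
e(q,\beta)=F_q'(\beta),\qquad s(q,\beta)=\beta F_q'(\beta)-F_q(\beta).
\]

\begin{lemma}\label{lem energy}
There are random variables $\ep_\x\ge0$, whose mean does not depend on $\x$ and tends to zero, with the following property. For every measurable $v$ with $|\log v|\le2B$, the measure $\nu=v\nu_\x$ satisfies
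\[
\big|\E_\nu[H]-e(q,\beta)|\nu|\big|\le\ep_\x,\qquad \frac1d\Ent(\nu)\le s(q,\beta)|\nu|+\ep_\x .
\]
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_\x^{H_\theta}$, and let $Z$ be its normalizing constant. Apply Lemma \ref{lem free}(a) at $\beta$ and $\beta\pm\delta$. Chernoff's bound and the differentiability of $F_q$ show that $H_\theta$ concentrates at $e(q,\beta)$ under $\Gamma$. By (\ref{maxH}), the convergence holds in mean. Also $\E\max|H_\theta-H|\to0$. By convexity,
\[
\Ent(\nu)\le\E_{\tilde H}\E_\Gamma\big[v(\log v+\beta dH_\theta-\log Z)\big].
\]
So we can take
\[
\ep_\x=C\,\E_{\tilde H}\Big[\E_\Gamma|H_\theta-e(q,\beta)|+\max|H_\theta-H|+\big|\tfrac1d\log Z-F_q(\beta)\big|\Big]+\frac Cd .\qedhere
\]
\end{proof}

The next lemma is the main technical step. It holds at every temperature.

\begin{lemma}[Disorder chaos]\label{lem chaos}
We have $\E\|w\bar\nu-Q_*\|_k^2\le d^{-\ell+o(1)}$, and therefore $w\bar\nu\simeq Q_*$. Moreover, $\E\iint(\y\cdot\y')^2d\bar\nu\,d\bar\nu\to0$.
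\end{lemma}

\begin{proof}
Write $\sqrt dH=\sum_az_a\varphi_a$. Here the $z_a$ are i.i.d.\ standard normal, and the $\varphi_a$ are orthogonal spherical harmonics. Those of degree $j$ have $\E_P[\varphi_a^2]=c_j/D_j\le Cd^{-p}$. Consider
\[
T=K\Big(w\int\Gamma_\x^H\,dP(\x)\Big).
\]
This is a bounded $\HS$-valued function of $(z_a)$, and $\E T=KQ_*$ by rotation invariance. Expand $T$ in Hermite polynomials. Averaging over $\tilde H$ multiplies the component of degree $r$ by $\theta^r$. By Gaussian integration by parts,
\begin{equation}\label{hermite}
\E\|w\bar\nu-Q_*\|_k^2=\sum_{r\ge1}\theta^{2r}W_r,\qquad W_r=\frac1{r!}\sum_{a_1,\dots,a_r}\big\|\E\,\partial_{a_1}\cdots\partial_{a_r}T\big\|_\HS^2 .
\end{equation}
Since $\sum_rW_r\le C$, the terms with $r>\log^3d$ sum to at most $Ce^{-2\log^2d}$.

Let $\x\sim P$. Given $(\x,H)$, let $\y^0,\y^1,\dots$ be i.i.d.\ from $\Gamma_\x^H$, and denote their average by $\langle\cdot\rangle$. For a function $f$ of $\y^0,\dots,\y^{i-1}$,
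\[
\partial_a\langle f\rangle=\beta\sqrt d\,\Big\langle f\cdot\Big(\sum_{j<i}\varphi_a(\y^j)-i\varphi_a(\y^i)\Big)\Big\rangle .
\]
After $r$ derivatives, we obtain $(\beta\sqrt d)^r$ times a linear combination of the terms
\begin{equation}\label{term}
\E\Big[w(\y^0)\,K\delta_{\y^0}\prod_{j=1}^r\varphi_{a_j}(\y^{i_j})\Big].
\end{equation}
The coefficients do not depend on $a_1,\dots,a_r$, and their absolute values sum to $2^rr!$.

Let $(\tilde\y^i)_i$ be an independent copy of the whole sequence $(\y^i)_i$, with its own center and field. Put $u_i=\y^i\cdot\tilde\y^i$. The squared norm of (\ref{term}), summed over $a_1,\dots,a_r$, equals
\[
M_r=\E\Big[w(\y^0)w(\tilde\y^0)\,k(u_0)\prod_{j=1}^rk_>(u_{i_j})\Big].
\]
By the triangle inequality, $W_r\le(4\beta^2d)^r\,r!\,\max M_r$, with the maximum over $i_1,\dots,i_r$. The law of each sequence is invariant under the orthogonal group. In particular, each $u_i$ is distributed as the overlap of two independent uniform points.

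\emph{Case $r=1$.} The variables $\varphi_a(\y^{i_1})$ are orthogonal, with variance at most $Cd^{-p}$. Bessel's inequality applied to (\ref{term}) gives $M_1\le Cd^{-p}$. So $W_1\le Cd^{1-p}$.

\emph{Case $r=2$.} By invariance, $\E[k(u_0)k_>(u_{i_1})k_>(u_{i_2})\mid\y^0,\tilde\y^0]$ is a function $f(u_0)$. H\"older's inequality and (\ref{gegen}) give $\|f\|_2\le Cd^{-p-1/2}$. They also show that replacing $k(u)$ by $c_1u$ and $k_>$ by $c_pG_p$ changes $\E f$ by $O(d^{-p-1})$. After this replacement the mean is zero, because $u_0G_p(u_{i_1})G_p(u_{i_2})$ changes sign when all $\tilde\y^i$ are negated. By (\ref{zonal}), $M_2\le Cd^{-p-1}$. So $W_2\le Cd^{1-p}$.

\emph{Case $3\le r\le\log^3d$.} H\"older's inequality gives
\[
M_r\le C\|k\|_{r+1}\|k_>\|_{r+1}^r\le C(Cr/d)^{(pr+1)/2},\qquad W_r\le d^{-1/2}\big(d^{1-p/2}\log^Cd\big)^r .
\]
Since $p\ge3$, these terms sum to at most $d^{(5-3p)/2+o(1)}\le d^{1-p+o(1)}$.

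As $1-p=-\ell$, this proves the first claim. The argument still applies with $w=1$ and with the norm of the kernel $G_2(u)=(du^2-1)/(d-1)$ in place of $\|\cdot\|_k$, the field $H$ being unchanged. This gives the second claim.
\end{proof}

Next we fit the sampling noise in the low degrees. Let $\Lambda=\sum_{j=1}^\ell D_jG_j$. For a signed measure $\mu$, let $\Pi\mu$ be the signed measure with density $\int\Lambda(\y\cdot\x)\,d\mu(\x)$ with respect to $P$. It has mass zero. If $\mu$ has mass zero, then $K\Pi\mu=K\mu-K_>\mu$.

\begin{lemma}\label{lem low}
For every fixed $M>0$ there is a positive measure $\omega$, depending on the samples, such that
\[
\omega\simeq Q_*+M\,\Pi(\Qn-Q_*),\qquad \Ent(\omega)\le\op(d).
\]
\end{lemma}

\begin{proof}
The signed measure on the right need not be positive, so we replace a sum by a product. Define
\[
\psi_i(\y)=\frac{M}{n\,w(\y)}\Big(\Lambda(\y\cdot\x_i)-\int\Lambda(\y\cdot\x)\,dQ_*(\x)\Big),\qquad Y=\prod_{i=1}^n(1+\psi_i),\qquad\omega=Y^+Q_* .
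\]
Put $\iota=d^{\ell/2}/n\le d^{1-\ell/2-\ep_0}$. By (\ref{gegen}), $\|\Lambda/n\|_r\le C_r\iota$. So $\E|\psi_i(\y)|^r\le C_r\iota^r$, uniformly in $\y$.

We have $\E Y=1$ and $\E|Y|\le(1+2C_r\iota^r)^n$ for every $r$. Hence $\E Y^-$ is smaller than any power of $1/d$, and $\omega\simeq YQ_*$.

Write $Y=\sum_{r\ge0}Y_r$, where $Y_r$ is the $r$-th elementary symmetric polynomial in the $\psi_i$. Then $(Y_0+Y_1)Q_*=Q_*+M\Pi(\Qn-Q_*)$, and terms with different $r$ are uncorrelated. Since $Q_*\le e^BP$ and $\Lambda$ is a projection kernel,
\[
\E[\psi_1(\y)\psi_1(\y')]\preceq\frac{C\,\Lambda(\y\cdot\y')}{n^2w(\y)w(\y')}
\]
as positive semidefinite kernels. Pointwise products preserve this order. Thus
\begin{equation}\label{Yr}
\E\|Y_rQ_*\|_k^2\le\frac{C^r}{r!}\iint\big(w(\y)w(\y')\big)^{1-r}\,k(\y\cdot\y')\Big(\frac{\Lambda(\y\cdot\y')}n\Big)^rdP\,dP .
\end{equation}

Fix $r\ge2$. Suppose that $\ell r$ is even. Replacing $k(u)$ by $c_1u$ and $\Lambda$ by $D_\ell G_\ell$ changes $\E[k(\Lambda/n)^r]$ by $O(\iota^r/d)$ and leaves an odd function. Also $\|k(\Lambda/n)^r\|_2\le C_r\iota^r/\sqrt d$. By (\ref{zonal}), the right side of (\ref{Yr}) is $O(\iota^r/d)$. If $\ell r$ is odd, then $\ell,r\ge3$ and $\iota\le d^{-1/2}$, and H\"older's inequality gives $O(\iota^r/\sqrt d)$. In both cases the bound is
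\[
O(\iota^2/d)=O(d^{\ell-1}/n^2)=o(1/n).
\]

For large $r$, use $|\Lambda(u)|/n\le C(d^\ell u^2+d^{\ell/2})/n=o(1)(1+du^2)$. It implies that $\E e^{C|\Lambda|/n}$ stays bounded for every fixed $C$. The terms (\ref{Yr}) with $r\ge r_0$ therefore sum to at most $C_{r_0}\iota^{r_0}$, which is $o(1/n)$ for a large fixed $r_0$. This proves the first claim, and so $|\omega|=1+\op(1)$.

Finally, $\E Y^2\le\exp(Cn\iota^2)=\exp(Cd^\ell/n)=e^{o(d)}$. By the inequalities of Jensen and Markov,
\[
\Ent(\omega)\le|\omega|\log\big(\E_P[w^2Y^2]/|\omega|\big)\le\op(d).\qedhere
\]
\end{proof}

We combine these pieces into a distribution that places mass $\rho$ at overlap $q$ with the samples and spreads out the rest.

\begin{proposition}\label{prop construct}
There is $C_0=C_0(k,\ell,B)$ with the following property. Fix $q,\rho\in[0,1)$ and $\beta_0,\beta_1>0$. Write $e_0,s_0$ for $e(0,\beta_0),s(0,\beta_0)$, and $e_1,s_1$ for $e(q,\beta_1),s(q,\beta_1)$. If
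\begin{equation}\label{slack}
(1-\rho)(e_0-\lambda)+\rho\big(e_1-\lambda(1-\xi(q))\big)>C_0\lambda\rho^2,
\end{equation}
then $\frac1dKL(Q_\infty\|P)\le(1-\rho)s_0+\rho s_1+\op(1)$.
\end{proposition}

\begin{proof}
Let $\bar\nu^0$ be built from the parameters $(0,\beta_0)$, and $\nu^1_\x,\bar\nu^1$ from $(q,\beta_1)$, all with the same field $H$. Fix $M>1/(1-\rho)$ and take $\omega$ from Lemma \ref{lem low}. Put
\[
\mu_i=\frac{w}{w(\x_i)}\nu^1_{\x_i},\qquad \mu^\circ=\frac1M\omega+\Big(1-\rho-\frac1M\Big)w\bar\nu^0+\frac\rho n\sum_{i=1}^n\mu_i,\qquad\mu=\frac{\mu^\circ}{|\mu^\circ|} .
\]
Given $H$, the $\mu_i$ are i.i.d., with bounded mass and mean $w\bar\nu^1$. So both the norm and the mass of $\Delta=\frac1n\sum_i\mu_i-w\bar\nu^1$ are $\Op(n^{-1/2})$. By Lemmas \ref{lem chaos} and \ref{lem low},
\[
\mu^\circ\simeq Q_*+\Pi(\Qn-Q_*)+\rho\Delta .
\]
It follows that $|\mu^\circ|=1+\op(\sqrt{d/n})$. Since $\|Q_*\|_k^2\le\E_P[w^2]\max_j(c_j/D_j)\le C/d$, we also have $\|\mu^\circ\|_k=\Op(d^{-1/2})$. Hence $\mu\simeq\mu^\circ$. Up to an error of norm $\op(n^{-1/2})$,
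\[
K(\mu-\Qn)=\frac1n\sum_{i=1}^n\big(U_i-\E[U_i|H]\big),\qquad U_i=\rho K\mu_i-K_>\delta_{\x_i}.
\]

Expand $n$ times the squared norm of this average. The off-diagonal part has second moment at most $2\E\langle U_1,U_2\rangle_\HS^2$, which tends to zero. Indeed, let $\y_i\sim\nu^1_{\x_i}$. All four overlaps between $\{\x_1,\y_1\}$ and $\{\x_2,\y_2\}$ tend to zero in probability. For $\y_1\cdot\y_2$ this follows from Lemma \ref{lem chaos} and $Q_*\le e^BP$, and for the others from independence. It remains to note that $|k(u)|+|k_>(u)|\le C(|u|+d^{-1/2})$.

The diagonal part is at most $\E[\|U_1\|_\HS^2\,|\,H]+\op(1)$. On $B_{\x_1}$ we have $k_>(\x_1\cdot\y)=\xi(q)+o(1)$, and $|w\bar\nu^1|=1+\op(1)$. Therefore, for a suitable $C_0$,
\[
n\|\mu-\Qn\|_k^2\le1-2\rho\xi(q)+2C_0\rho^2+\op(1).
\]

Lemmas \ref{lem energy} and \ref{lem low}, the bound (\ref{maxH}), the convexity of $\Ent$ and $s_0\ge0$ give
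\[
\E_\mu[H]\ge(1-\rho)e_0+\rho e_1-\frac CM-\op(1),\qquad\frac1dKL(\mu\|P)\le(1-\rho)s_0+\rho s_1+\op(1),
\]
with $C$ independent of $M$. Since $\sqrt{1+x}\le1+x/2$,
\[
\A(\mu)\ge(1-\rho)(e_0-\lambda)+\rho\big(e_1-\lambda(1-\xi(q))\big)-C_0\lambda\rho^2-\frac CM-\op(1).
\]
By (\ref{slack}), for large $M$ this exceeds a positive constant w.h.p. For any $\ep>0$, Corollary \ref{cor gordon}(b) shows that $\M$ meets the closed convex set $\{\frac1dKL(\cdot\|P)\le(1-\rho)s_0+\rho s_1+\ep\}$ w.h.p. Proposition \ref{prop train} concludes the proof.
\end{proof}

\subsection{Proof of the Memorization Threshold}

\begin{proof}[Proof of Theorem \ref{thm main}]
\emph{Part 1, for $0<\alpha<\alpha_c$.} Take $\rho=0$ and $\beta_0\in(\lambda,\sqrt{\alpha_c})$. By Lemma \ref{lem F}, $e_0=\beta_0$ and $s_0=\beta_0^2/2$. Apply Proposition \ref{prop construct} and let $\beta_0\downarrow\lambda$. This gives
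\begin{equation}\label{KLup}
\frac1dKL(Q_\infty\|P)\le\frac\alpha2+\op(1).
\end{equation}

Let $\delta=(1-\alpha/\alpha_c)/4$. By (\ref{alphac}), $f_\lambda(q)\le4\delta(q+\log(1-q))\le-2\delta q^2$. So (\ref{RS}) yields, for all $q$,
\[
F_q(\lambda)+\alpha\xi(q)+\delta q^2\le\frac\alpha2+\frac12f_\lambda(q)+\delta q^2\le\frac\alpha2 .
\]
Combine Lemma \ref{lem samples} with Lemma \ref{lem free}(b), taking $\beta=\lambda$ and $\psi(q)=\alpha\xi(q)+\delta q^2$. Since $R\le N_r$ and $\ep$ in (\ref{Xiupper}) is arbitrary,
\[
\lambda\A(\mu)\le\frac1dKL(\mu\|P)-\delta\,\E_\mu[R^2]-\frac\alpha2+\op(1)
\]
uniformly in $\mu$. For every $\ep>0$, Corollary \ref{cor gordon}(a) shows that w.h.p.\ $\M$ misses the closed set $\{\frac1dKL(\mu\|P)-\delta\E_\mu[R^2]\le\frac\alpha2-\ep\}$. Hence
\[
\frac1dKL(Q_\infty\|P)\ge\frac\alpha2+\delta\,\E_{Q_\infty}[R^2]-\op(1).
\]
Comparison with (\ref{KLup}) proves both limits, because $|KL(\cdot\|Q_*)-KL(\cdot\|P)|\le B$.

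\medskip
\emph{Part 2.} We show that moving some mass near the samples reaches a relative entropy that no member of $\M$ can reach without copying.

Now $\max f_\lambda>0$. Choose $\beta_1$ with $\alpha<\beta_1^2<\alpha+\max f_\lambda$, and let $q\in(0,1)$ maximize $f_{\beta_1}$. By Lemma \ref{lem F},
\[
\gamma:=e_1-\lambda(1-\xi(q))=(\beta_1-\lambda)(1-\xi(q))>0,\qquad s_1=\frac{\beta_1^2-f_{\beta_1}(q)}2<\frac\alpha2 .
\]
Choose $\rho\in(0,1)$ and then $\ep\in(0,\lambda)$ so small that
\begin{equation}\label{choice}
\ep<\rho\gamma-C_0\lambda\rho^2,\qquad s_1\le(\lambda-\ep)^2/2 .
\end{equation}

Let $\eta=(2\alpha)^{-1/(\ell-1)}$. Then $R^{\ell-1}N_r^2\le N_r^2/(2\alpha)+\mathbf 1_{R>\eta}$. Put $\hat H=H+N_r^2/(2\lambda)$. By Lemma \ref{lem samples}, for a large fixed $r$, w.h.p.\ all $\mu$ satisfy
\begin{equation}\label{A2}
\A(\mu)\le\E_\mu[\hat H]-\lambda+\lambda\,\mu\{R>\eta\}+\ep/4 .
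\end{equation}
For each fixed $\beta$ with $F_0'(\beta)\le\lambda$, (\ref{curv}) and Lemma \ref{lem free}(b) give, uniformly in $\mu$,
\begin{equation}\label{Hhat}
\beta\,\E_\mu[\hat H]\le F_0(\beta)+\frac1dKL(\mu\|P)+\op(1).
\end{equation}
We claim that there is a deterministic closed set $\CC_0$ such that w.h.p.
\begin{equation}\label{claim}
Q_\infty\in\CC_0,\qquad\max_{\mu\in\CC_0}\E_\mu[\hat H]\le\lambda-3\ep/4 .
\end{equation}
Since $F_0'$ is continuous and $F_0'(0+)=0$, there are two cases.

Suppose first that $F_0'(\beta_0)=\lambda-\ep$ for some $\beta_0$. By convexity and $F_0(\beta)\le\beta^2/2$,
\[
s_0=\sup_{\beta>0}\big(\beta(\lambda-\ep)-F_0(\beta)\big)\ge(\lambda-\ep)^2/2\ge s_1 .
\]
Condition (\ref{slack}) holds by (\ref{choice}). So Proposition \ref{prop construct} gives $\frac1dKL(Q_\infty\|P)\le s_0+\op(1)$. Take $\CC_0=\{\frac1dKL(\cdot\|P)\le s_0+\beta_0\ep/8\}$. Since $F_0(\beta_0)+s_0=\beta_0(\lambda-\ep)$, the bound (\ref{Hhat}) at $\beta_0$ proves (\ref{claim}).

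Otherwise $F_0'<\lambda-\ep$ everywhere, so $F_0(\beta)\le\beta(\lambda-\ep)$. The field $\hat H$ is equicontinuous. Apply (\ref{Hhat}) to the uniform distribution on a cap of small fixed radius around a maximizer of $\hat H$. Its relative entropy is at most $Cd$, with $C$ independent of $\beta$. We obtain
\[
\max\hat H\le\lambda-\ep+\ep/8+C/\beta+\op(1).
\]
For large $\beta$ this proves (\ref{claim}) with $\CC_0=\PS(\Sp)$.

Since $\{R>\eta\}$ is open, the set of $\mu\in\CC_0$ with $\mu\{R>\eta\}\le\ep/(4\lambda)$ is closed. By (\ref{A2}) and (\ref{claim}), w.h.p.\ $\A\le-\ep/4$ on this set. By Corollary \ref{cor gordon}(a), w.h.p.\ it misses $\M$. As $Q_\infty\in\M\cap\CC_0$, we conclude that $Q_\infty\{R>\eta\}>\ep/(4\lambda)$.

\medskip
\emph{Part 3, for $0<\alpha<\infty$.} By (\ref{Xiupper}), $\Xi\le R+\op(1)$. With (\ref{maxH}) and (\ref{Aupper}), this gives
\[
\A(\mu)\le\sqrt{\xi'(1)}-\lambda(1-\E_\mu[R])+\op(1).
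\]
Apply Corollary \ref{cor gordon}(a) to the sets $\{\E_\mu[R]\le1-\sqrt{\xi'(1)/\alpha}-\ep\}$. The stated bound follows for every $\mu\in\M$.

\medskip
\emph{The endpoints.} Adding features shrinks $\M$. For $\alpha=\infty$, apply the last conclusion to the first $\lfloor\alpha'nd\rfloor$ features and let $\alpha'\to\infty$.

For $\alpha=0$, add features until there are $\lfloor\alpha'nd\rfloor$. By (\ref{KLup}) and Proposition \ref{prop train}, letting $\alpha'\to0$ gives $KL(Q_\infty\|P)=\op(d)$. Since $\E_P[e^{dR^2/4}]\le Cn$, (\ref{gibbs}) then gives $\E_{Q_\infty}[R^2]=\op(1)$.
\end{proof}

\section{Discussion}\label{sec discussion}

The analysis leads to three conclusions about this model.
\begin{itemize}
\item Memorization has a sharp price in parameters. It is proportional to the total size $nd$ of the data, and the constant is always larger than a count of coordinates would suggest.

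\item The absence of copying is weak evidence of generalization. At $m=\alpha nd$ with $0<\alpha<\alpha_c$, the outputs are nearly orthogonal to all training samples, while the KL divergence from the target is of order $d$.

\item The threshold depends only on the degrees of the kernel above $\ell$. The lower degrees, including their sampling noise, are fitted at a negligible cost in entropy.
\end{itemize}

Several problems are not settled here.
\begin{itemize}
\item Single neurons

Lemma \ref{lem gordon} requires Gaussian features. We expect the same threshold for $\phi_j(\x)=\sigma(\vb_j\cdot\x)$, but have not proved it. The passage from Gaussian to structured measurements in ellipsoid fitting \cite{misiakiewicz} may be a guide.

\item The memorized fraction

Theorem \ref{thm main} locates the onset of copying exactly, but above it gives only lower bounds on the memorized mass. Its exact value is open, as is the size at which copies become exact, for kernels that have such a size.

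\item Other regimes

When $n\asymp d^{\ell-1}$, the number of harmonics of degree $\ell$ is comparable to $m$, and they can no longer be fitted at negligible cost. Targets near a low-dimensional set are also excluded by our bound on $\log w$. For them it is natural to ask whether $d$ is replaced by the intrinsic dimension.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{barron} A.~R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. \emph{Ann. Statist.} 19 (1991).
\bibitem{bonnaire} T. Bonnaire, R. Urfin, G. Biroli and M. M\'ezard. Why diffusion models don't memorize: the role of implicit dynamical regularization in training. arXiv:2505.17638.
\bibitem{buchanan} S. Buchanan, D. Pai, Y. Ma and V. De Bortoli. On the edge of memorization in diffusion models. \emph{NeurIPS} (2025).
\bibitem{candes} E.~J. Cand\`es and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48 (2020).
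\bibitem{carlini} N. Carlini et al. Extracting training data from diffusion models. \emph{USENIX Security} (2023).
\bibitem{chatterjee} S. Chatterjee. Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.
\bibitem{chen} W.-K. Chen. The Aizenman--Sims--Starr scheme and Parisi formula for mixed $p$-spin spherical models. \emph{Electron. J. Probab.} 18 (2013).
\bibitem{cover} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.} 14 (1965).
\bibitem{cs} A. Crisanti and H.-J. Sommers. The spherical $p$-spin interaction spin glass model: the statics. \emph{Z. Phys. B} 87 (1992).
\bibitem{csiszar} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3 (1975).
\bibitem{ams} A. El Alaoui, A. Montanari and M. Sellke. Shattering in pure spherical spin glasses. arXiv:2307.04659.
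\bibitem{garcia} H. Garc\'ia, C. Hern\'andez, M. Junca and M. Velasco. Compressive sensing and truncated moment problems on spheres. arXiv:1710.09496.
\bibitem{george} A.~J. George, R. Veiga and N. Macris. Denoising score matching with random features: insights on diffusion models from precise learning curves. Preprint (2025).
\bibitem{ghorbani} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49 (2021).
\bibitem{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317 (1988).
\bibitem{hs} B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.
\bibitem{jlm} A. Jagannath, P. Lopatto and L. Miolane. Statistical thresholds for tensor PCA. \emph{Ann. Appl. Probab.} 30 (2020).
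\bibitem{kadkhodaie} Z. Kadkhodaie, F. Guth, E.~P. Simoncelli and S. Mallat. Generalization in diffusion models arises from geometry-adaptive harmonic representations. \emph{ICLR} (2024).
\bibitem{latourelle} H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous and T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.
\bibitem{misiakiewicz} T. Misiakiewicz and G.~G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
\bibitem{neal} R.~M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer (1996).
\bibitem{obuchi} T. Obuchi, S. Cocco and R. Monasson. Learning probabilities from random observables in high dimensions: the maximum entropy distribution and others. arXiv:1503.02802.
\bibitem{poon} C. Poon, N. Keriven and G. Peyr\'e. The geometry of off-the-grid compressed sensing. \emph{Found. Comput. Math.} 23 (2023).
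\bibitem{talagrand} M. Talagrand. Free energy of the spherical mean field model. \emph{Probab. Theory Related Fields} 134 (2006).
\bibitem{toh} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT} (2015).
\bibitem{tulinski} T. Tulinski, S. Cocco, R. Monasson and J. Fernandez-de-Cossio-Diaz. Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models. arXiv:2605.09031.
\bibitem{valsson} O. Valsson and M. Parrinello. Variational approach to enhanced sampling and free energy calculations. \emph{Phys. Rev. Lett.} 113 (2014).
\bibitem{yang} H. Yang. A mathematical framework for learning probability distributions. arXiv:2212.11481.
\bibitem{yangE} H. Yang and W. E. Generalization and memorization: the bias potential model. arXiv:2011.14269.
\end{thebibliography}

\end{document}
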